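# All-Pass MCA: Sharp Conditions for Generic Uniqueness in Multichannel SAR Autofocus

Claude

*Autonomous unpublished manuscript*

**Abstract—** The MultiChannel Autofocus (MCA) method restores a synthetic aperture radar (SAR) image from a set of pixels known to be zero. For an image of rank $\rho$ with $M$ rows, $R$ of them zero, its linear equations can determine the correction filter only if $\rho R\ge M-1$. These equations do not use the fact that the filter is all-pass. We enforce this property and obtain a necessary and sufficient condition for unique noiseless restoration of almost every image, for any set of zero rows and any rank $\rho\ge2$. For consecutive rows it reads $2\rho R\ge M$, which halves the requirement. The criterion extends to arbitrary sets of zero pixels under a mild two-channel hypothesis. Without that hypothesis, the only further obstruction is an ambiguity of single-channel phase retrieval. For consecutive zero rows and $N\ge2$ columns, with $N\mid M$ and $N^2\le M$, we also give a non-iterative procedure that restores almost every image in part of the range where MCA fails.

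**Index Terms—** SAR autofocus, all-pass filters, multichannel blind deconvolution, identifiability, phase retrieval, Kneser's theorem.

## I. INTRODUCTION

Uncompensated delays in a synthetic aperture radar (SAR) collection multiply each pulse by an unknown phase. In the usual model, the range-compressed data $G$ of an $M\times N$ image $g$ are observed as

$$\tilde G[k,n]=G[k,n]\,e^{j\phi_e[k]}. \tag{1}$$

The defocused image is therefore $\tilde g=b\circledast g$, where one all-pass kernel $b$ acts on every column by circular convolution.

Morrison, Do, and Munson [1] introduced MultiChannel Autofocus (MCA) for images that vanish on a known low-return set $\Omega$. MCA finds a correction filter $f$ from the linear equations $(f\circledast\tilde g)_\Omega=0$. Suppose that $\Omega$ consists of $R$ rows, that $L=M-R$ rows remain, and that $g$ has rank $\rho\ge2$. Proposition 3 of [1] states that the solution can be unique up to scale only if

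$$\rho\ge\frac{M-1}{R},\qquad\text{that is,}\qquad R\ge\frac{L-1}{\rho-1}. \tag{2}$$

Li, Lee, and Bresler placed this problem within blind gain and phase calibration [2]. They proved that the same count is sufficient when the partial DFT matrix is replaced by a generic matrix [3]. Both papers explicitly set aside the unit modulus of the errors in (1). Liu, Wiesel, and Munson retain it, and treat autofocus as a constant-modulus quadratic program [4], [5]. To our knowledge, no sharp uniqueness criterion for that program has been published.

The constrained problem is a vector-valued form of phase retrieval. The uniqueness results of [6]–[8] for such problems concern interval supports and complete aperiodic correlations, which here corresponds to $M\ge2L-1$. For generic scalar measurements on $\mathbb C^d$, exactly $2d$ magnitudes are needed to determine almost every signal [9], [10], and no special choice of measurements does better [11]. These results suggest a gain of a factor of two. They do not establish it for autofocus, where the measurements are fixed by the DFT and by $\Omega$. In fact, counting equations gives the wrong answer for some $\Omega$.

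In this paper we find the correct condition. Let $S\subseteq\mathbb Z_M$ be the set of rows that are not low-return, and let $\rho\ge2$. We prove that almost every image of rank $\rho$ supported on these rows has a unique all-pass correction, up to a constant phase, if and only if

$$2\rho\,\bigl(|S+H|-|S|\bigr)\ge|H|\quad\text{for every nonzero subgroup }H\subseteq\mathbb Z_M. \tag{3}$$

When the low-return rows are consecutive, or $M$ is prime, this becomes

$$\rho\ge\frac{M}{2R},\qquad\text{that is,}\qquad R\ge\frac{L}{2\rho-1}. \tag{4}$$

The uniqueness is global and holds for every phase error. It is a special case of Theorem 1, in which the low-return set may change arbitrarily from column to column, as it does for a shadow or a body of water. That theorem gives an explicit criterion unless some subgroup leaves only one informative channel. In that case it gives an exact reduction to scalar phase retrieval.

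Section II formulates the problem, and Section III develops the linear algebra. Section IV proves the uniqueness theorem and its consequences. Section V gives a direct restoration procedure that works below the bound (2) for a restricted range of dimensions.

## II. PROBLEM SETUP

### A. Notation

Rows are indexed by $\mathbb Z_M$, where $M\ge2$. The support of column $n$ is $S_n=\{m:(m,n)\notin\Omega\}$. A column with empty support carries no information, so we delete such columns from both the image and $\Omega$. An image is *admissible* if it is zero on $\Omega$.

Products of vectors are entrywise, and $\mathbf 1$ is the all-ones vector. A vector multiplies an array column by column. For subspaces $X$ and $Y$, the span of all products is written $XY$.

Put $z=(e^{-2\pi jk/M})_{k\in\mathbb Z_M}$, so that the spectrum of a signal $x$ is $\sum_m x[m]z^m$. Define

$$\mathcal V(S)=\operatorname{span}_{\mathbb C}\{z^m:m\in S\},\qquad V_n=\mathcal V(S_n),\qquad V=\prod_n V_n .$$

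We identify an admissible image with its array of column spectra $w=(w_n)\in V$.

"Almost every" refers to Lebesgue measure. A property is *generic* if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of the variables. For example, a generic $w\in V$ has no zero entry.

### B. Problem Description and Subgroup Channels

Let $f^\star$ be the inverse of $b$. We seek an all-pass filter $f$ with $(f\circledast\tilde g)_\Omega=0$. In terms of the spectrum $t$ of $f\circledast b$, the requirement is

$$tw\in V,\qquad |t_k|=1\ \text{ for all }k. \tag{5}$$

A nonconstant solution $t$ is called an *ambiguity*. The image is *identifiable* if it has no ambiguity. This means that $f^\star$ is the only all-pass correction, up to a constant phase. The property does not depend on $\phi_e$.

Let $H$ be a subgroup of $\mathbb Z_M$. An *$H$-channel* is the part of one column that lies on one coset of $H$. It is *mixed* if it has pixels both inside and outside $\Omega$. Let $\mu(H)$ be the number of mixed $H$-channels. The number of low-return pixels that they contain is

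$$d(H)=\sum_n\bigl(|S_n+H|-|S_n|\bigr).$$

In particular, $d(\mathbb Z_M)=|\Omega|$. The central condition of this paper is

$$2\,d(H)\ge|H|\quad\text{for every nonzero subgroup }H\subseteq\mathbb Z_M. \tag{6}$$

A filter supported on $H$ acts on each $H$-channel by $|H|$-point circular convolution. Its $M$-point spectrum repeats its $|H|$-point spectrum, so the two notions of all-pass agree. Restricting (5) to these filters therefore gives another autofocus problem, with $|H|$ rows and with the $H$-channels as columns. We call it the *$H$-problem*. Every subgroup of $H$ has the same values of $d$ and $\mu$ in both problems. Hence the $H$-problem inherits (6).

## III. ALL-PASS RESTORATION FRAMEWORK

### A. Algebras of Filters

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. An *algebra* is a subspace of $\mathbb F^M$ that contains $\mathbf 1$ and is closed under products. Every algebra consists of the vectors that are constant on the blocks of some partition of the frequencies [12, Lemma 2.7]. There are therefore finitely many algebras.

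The stabilizer $\operatorname{St}(X)=\{s\in\mathbb C^M:sX\subseteq X\}$ of a complex subspace is an algebra. We use the following form of Kneser's theorem, due to Mirandola and Zémor [12, Theorem 3.3]. For nonzero subspaces $X,Y\subseteq\mathbb C^M$,

$$\dim XY\ \ge\ \dim X+\dim Y-\dim\operatorname{St}(XY). \tag{7}$$

Let $\tau$ be the cyclic shift of the frequency index. It preserves products, and the vectors $z^m$ are its eigenvectors, with distinct eigenvalues. The $\tau$-invariant complex subspaces are thus the spaces $\mathcal V(S)$, and the $\tau$-invariant complex algebras are the spaces $\mathcal V(H)$ with $H$ a subgroup. In particular,

$$\operatorname{St}(V_n)=\mathcal V(P_n),\qquad P_n=\{p:S_n+p=S_n\}. \tag{8}$$

By complexification, every $\tau$-invariant algebra in $\mathbb F^M$ has the form $A_H^{\mathbb F}=\mathcal V(H)\cap\mathbb F^M$. Since $\mathcal V(H)$ is closed under conjugation, this algebra has dimension $|H|$ over $\mathbb F$. We will repeatedly use the map

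$$A_H^{\mathbb F}\longrightarrow \mathcal V(H)V/V,\qquad s\longmapsto sw \bmod V. \tag{9}$$

It sends $\mathbf 1$ to zero, and its target has complex dimension $d(H)$.

**Lemma 1 (Algebra generated by a generic null space):** Let $A\subseteq\mathbb F^M$ be an algebra, and let $W\subseteq W'$ be $\mathbb F$-subspaces of $\mathbb C^{M\times J}$. Suppose that $W'\subseteq W+Aw$ for generic $w\in W$. Put $\mathcal N(w)=\{s\in A:sw\in W'\}$. Then there is a fixed algebra $B\subseteq A$ such that, for generic $w\in W$, the space $\mathcal N(w)$ generates $B$ and

$$W'\subseteq W+Bw=BW. \tag{10}$$

*Proof:* The space $\mathcal N(w)$ and its intersections with the hyperplanes $s_k=s_l$ are null spaces of matrices that depend linearly on $w$. All their dimensions are constant on a generic open set. On that set, the pairs $(k,l)$ for which $s_k=s_l$ throughout $\mathcal N(w)$ do not change. Hence the generated algebra $B$ does not change.

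Take $w$ generic. Any element of $W'$ can be written as $v+sw$ with $v\in W$ and $s\in A$, and then $s\in\mathcal N(w)$. Thus $W'\subseteq W+Bw$.

Now fix $s\in\mathcal N(w)$ and $u\in W$. Because the null space has locally constant dimension, there is a smooth curve $s(\epsilon)\in\mathcal N(w+\epsilon u)\subseteq B$, for small real $\epsilon$, with $s(0)=s$. Differentiating $s(\epsilon)(w+\epsilon u)\in W'$ gives

$$su+s'(0)w\in W'.$$

Therefore $sW\subseteq W+Bw$. Also $sBw\subseteq Bw$. The space $W+Bw$ is thus stable under the generators of $B$, so it contains $BW$. The reverse inclusion is clear. ∎

### B. The Linearized Constraints

**Proposition 1 (Generic nullities):** For any $\Omega$ and generic $w\in V$,

$$\dim_{\mathbb C}\{s\in\mathbb C^M:sw\in V\}=\max_H\bigl(|H|-d(H)\bigr), \tag{11}$$

$$\dim_{\mathbb R}\{\theta\in\mathbb R^M:\theta w\in V\}=\max_H\bigl(|H|-2d(H)\bigr). \tag{12}$$

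The maxima range over all subgroups, including $\{0\}$.

*Proof:* The kernel of (9) gives the lower bound for each $H$. For equality, apply Lemma 1 with $A=\mathbb F^M$ and $W=W'=V$. Since $\mathcal N(\tau w)=\tau\mathcal N(w)$, the algebra $B$ is $\tau$-invariant. Hence $B=A_H^{\mathbb F}$ for some $H$. For this $H$, the map (9) is onto by (10), and its kernel is all of $\mathcal N(w)$. ∎

Equation (11) is the nullity of the MCA matrix, while (12) describes the linearization of (5) at $t=\mathbf 1$. For one column, (12) is closely related to the partition formula of Draisma *et al.* for the dimension of an amoeba [13], whose proof also works at a point of maximal rank.

Under (6), equation (12) shows that for generic $w$,

$$\theta\in\mathbb R^M,\ \ \theta w\in V\quad\Longrightarrow\quad\theta\in\mathbb R\mathbf 1. \tag{13}$$

The weaker inequalities $2d(H)\ge|H|-1$ would already give (13). The next result uses the one extra real equation. It plays a role similar to redundant rigidity in graph realization [14].

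**Proposition 2 (Redundancy of the constraints):** Assume (6). If a fixed array $v$ lies in $V+\mathbb R^Mw$ for all $w$ in a nonempty open subset of $V$, then $v\in V$.

*Proof:* Let $V'$ consist of the arrays that lie in $V+\mathbb R^Mw$ for generic $w$. Membership in $V+\mathbb R^Mw$ is an equality of two matrix ranks, so it either holds generically or fails generically. Hence $v\in V'$.

The set $V'$ is a $\tau$-invariant real subspace containing $V$. By considering a basis, we see that $V'\subseteq V+\mathbb R^Mw$ for generic $w$. Apply Lemma 1 with $A=\mathbb R^M$, $W=V$, and $W'=V'$. As before, $B$ is $\tau$-invariant, so $B=A_H^{\mathbb R}$ and the map (9) is onto.

This map kills $\mathbf 1$, so $|H|-1\ge2d(H)$. Condition (6) forces $H=\{0\}$, and (10) then gives $V'=V$. ∎

## IV. UNIQUENESS ANALYSIS

### A. General Low-Return Regions

We first show that (6) cannot be relaxed, even when the numbers of real equations and unknowns are equal. The parity argument is of a kind familiar from graph realization [14]. Compare also [10], [11] for scalar phase retrieval.

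**Proposition 3 (Necessity):** If (6) fails, then a generic admissible image has an ambiguity.

*Proof:* The zero subgroup contributes $1$ to the maximum in (12). Since (6) fails, the maximum is attained at some $H\ne\{0\}$. For generic $w$, the real map (9) then has a kernel of dimension at most $|H|-2d(H)$, so it is onto.

Let $\mathbb T$ be the set of unimodular $t\in\mathcal V(H)$ with $t_0=1$. It is a torus of dimension $|H|-1\ge1$. Consider

$$\Psi:\mathbb T\to\mathcal V(H)V/V\cong\mathbb R^{2d(H)},\qquad \Psi(t)=tw\bmod V .$$

We have $\Psi(\mathbf 1)=0$, and the derivative of $\Psi$ at $\mathbf 1$ is onto.

If $|H|-1>2d(H)$, the zero set has positive dimension near $\mathbf 1$.

If $|H|-1=2d(H)$ and $\mathbf 1$ were the only zero, then $0$ would be a regular value with one preimage. The degree of $\Psi$ modulo 2 would be one. This degree is zero, because $\Psi$ is homotopic to a constant [15].

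In both cases there is a zero $t\ne\mathbf 1$. It is nonconstant because $t_0=1$. ∎

The main step is to exclude solutions of (5) that are far from the constants. We do this by showing that they must be supported on a smaller group. Bounding a rank locus through its tangent space and a product of subspaces is a classical idea; see, for example, [16]. Here the stabilizer term in (7) obstructs that bound, and we control it by Lemma 1 and Proposition 2.

We use the following standard facts about semialgebraic sets and maps [17].

- Projections of semialgebraic sets and derivatives of semialgebraic maps are semialgebraic.
- A semialgebraic set of positive measure contains an open ball.
- A semialgebraic surjection has a semialgebraic section.
- A semialgebraic map on an open set is $C^1$ on a dense open subset.

**Proposition 4 (Descent of ambiguities):** Assume (6), and assume that at least two columns are mixed. Suppose that the images with an ambiguity form a set of positive measure. Then there are a proper subgroup $Q$ and a nonempty open set of admissible images, each of which has an ambiguity in $\mathcal V(Q)$.

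*Proof:* By the facts above, there are an open ball $O\subseteq V$ and a $C^1$ semialgebraic map $w\mapsto t(w)$ on $O$ such that $t(w)$ is an ambiguity of $w$. We will shrink $O$ finitely many times. This lets us impose generic properties, including (13). It also lets us assume that the dimensions and algebras defined below are constant on $O$, since they are semialgebraic functions with finitely many values.

*Step 1: The directions in which $t$ moves.* For $t=t(w)$, put

$$K_n=V_n\cap t^{-1}V_n,\qquad U_n=V_n+t^{-1}V_n,\qquad U=\prod_nU_n .$$

Let $r_n=\dim_{\mathbb C}(U_n/V_n)$ and $r=\sum_nr_n$. Then $w_n\in K_n$ and $\dim U_n=\dim K_n+2r_n$. Define

$$\Theta=\{\theta\in\mathbb R^M:\theta w\in U\},\qquad \Theta_{\mathbb C}=\Theta+j\Theta .$$

Because $t$ is unimodular, its derivative in a direction $u\in V$ has the form $jtD(u)$, where $D:V\to\mathbb R^M$ is real-linear. Differentiating $tw\in V$ gives

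$$u+jD(u)w\in t^{-1}V. \tag{14}$$

Thus $\Theta^0=\mathbb R\mathbf 1+D(V)$ is contained in $\Theta$. By (14), the map $\theta\mapsto j\theta w$ sends $\Theta^0$ onto $U/t^{-1}V$, which has real dimension $2r$. This map kills $\mathbf 1$, so $\dim\Theta^0\ge2r+1$.

On the other hand, (13) says that the map $\theta\mapsto\theta w$ from $\Theta$ to $U/V$ has kernel $\mathbb R\mathbf 1$. Hence $\dim\Theta\le2r+1$. It follows that $\Theta=\Theta^0$ and that

$$\Theta/\mathbb R\mathbf 1\longrightarrow\prod_nU_n/V_n,\qquad\theta\longmapsto(\theta w_n\bmod V_n)_n, \tag{15}$$

is an isomorphism of real vector spaces. In particular, $U=V+\Theta w$.

Any $v\in K_n$ extends locally to a $C^1$ choice of $v(w)\in K_n(w)$, because $\dim K_n$ is constant. Differentiating $tv\in V_n$ gives $\partial_uv+jD(u)v\in t^{-1}V_n$, where $\partial_uv\in V_n$. Since $\Theta=\Theta^0$, we obtain

$$\Theta_{\mathbb C}K_n\subseteq U_n. \tag{16}$$

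Finally, both $tw$ and $\bar tw=t^{-1}w$ lie in the complex space $U$. The real and imaginary parts of $t$ therefore lie in $\Theta$, and

$$t\in\Theta_{\mathbb C}. \tag{17}$$

As $t$ is nonconstant, $r\ge1$.

*Step 2: A direction that preserves the support of one column is a symmetry of that support.* We claim that, for every $n$,

$$\{\theta\in\Theta:\theta w_n\in V_n\}=\Theta\cap\mathcal V(P_n). \tag{18}$$

The right side is contained in the left by (8). The left side has dimension $2(r-r_n)+1$ by (15). It remains to show that the right side has at least this dimension.

Let $A=\operatorname{St}(\Theta_{\mathbb C}K_n)$, which we take to be constant on $O$. Apply (7) to $A\Theta_{\mathbb C}$ and $AK_n$, whose product is $\Theta_{\mathbb C}K_n$. Using (16) and $A\Theta_{\mathbb C}\supseteq A+\Theta_{\mathbb C}$, we find

$$
\begin{aligned}
\dim K_n+2r_n&\ge\dim A\Theta_{\mathbb C}+\dim AK_n-\dim A\\
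&\ge 2r+1-\dim(A\cap\Theta_{\mathbb C})+\dim AK_n .
\end{aligned}
$$

Let $Y$ be the kernel of the map $s\mapsto sw_n$ from $A\cap\Theta_{\mathbb C}$ to $AK_n/K_n$. The preceding inequality gives

$$\dim Y\ge2(r-r_n)+1. \tag{19}$$

Now apply Lemma 1 over $\mathbb C$, with this algebra $A$ and $W=W'=V_n$. After shrinking $O$, we obtain a fixed algebra $B\subseteq A$ such that, throughout $O$,

$$Y\subseteq B,\qquad BV_n=V_n+Bw_n .$$

Moreover, $Bw_n\subseteq AK_n\subseteq\Theta_{\mathbb C}K_n\subseteq U_n$. Thus $BV_n\subseteq U_n$.

Take any array whose $n$th column is in the fixed space $BV_n$ and whose other columns are zero. It belongs to $U\subseteq V+\mathbb R^Mw$ for every $w\in O$. By Proposition 2, it belongs to $V$. Hence $BV_n=V_n$, and (8) gives $Y\subseteq\Theta_{\mathbb C}\cap\mathcal V(P_n)$.

This intersection is closed under conjugation, so its complex dimension equals the real dimension of $\Theta\cap\mathcal V(P_n)$. The bound (19) now proves (18).

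*Step 3: The support of $t$.* Fix $n$ with $r_n>0$, and put

$$P=P_n,\qquad Q=\bigcap_{n'\ne n}P_{n'} .$$

Some column other than $n$ is mixed, so $Q$ is a proper subgroup. Also $d(P\cap Q)=0$, so (6) gives $P\cap Q=\{0\}$.

By (15), every element of $\Theta$ is a sum $\theta'+\theta''$ of elements of $\Theta$ such that $\theta'w_n\in V_n$ and $\theta''w_{n'}\in V_{n'}$ for all $n'\ne n$. By (18), $\theta'\in\mathcal V(P)$ and $\theta''\in\mathcal V(Q)$. Hence $\Theta\subseteq\mathcal V(P\cup Q)$. Since $r_n>0$, the same reasoning supplies a nonconstant $\eta\in\Theta\cap\mathcal V(Q)$.

By (17), $t(w)$ lies in the fixed space $\mathcal V(P\cup Q)$ throughout $O$. Its derivatives lie there too. Since $\Theta=\Theta^0$, it follows that $t\eta\in\mathcal V(P\cup Q)$.

Write $t=t'+t''$ with $t'\in\mathcal V(P\setminus\{0\})$ and $t''\in\mathcal V(Q)$. As $t''\eta\in\mathcal V(Q)$, we have $t'\eta\in\mathcal V(P\cup Q)$. Choose $q\in Q\setminus\{0\}$ such that $z^q$ has a nonzero coefficient in $\eta$.

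For each $p\in P\setminus\{0\}$, the element $p+q$ lies outside $P\cup Q$, and it has only one representation as a sum from $P$ and $Q$. The coefficient of $z^{p+q}$ in $t'\eta$ must vanish. Therefore the coefficient of $z^p$ in $t'$ vanishes. We conclude that $t'=0$ and $t\in\mathcal V(Q)$. ∎

Call a mixed $H$-channel *retrievable* if almost every signal with its prescribed support is determined by its $|H|$-point DFT magnitudes, up to a constant phase, among signals with that prescribed support.

**Theorem 1 (Necessary and sufficient condition for unique restoration):** Let $\Omega$ be any set of low-return pixels.

1. If (6) fails, then almost no admissible image is identifiable.
2. If (6) holds and $\mu(H)\ge2$ for every nonzero subgroup $H$, then almost every admissible image is identifiable.
3. In general, almost every admissible image is identifiable if and only if (6) holds and, for every subgroup $H$ with $\mu(H)=1$, the one mixed $H$-channel is retrievable.

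*Proof:* Part 1 is Proposition 3, and part 2 follows from part 3.

Suppose that $\mu(H)=1$. Unmixed channels place no restriction on a filter supported on $H$. For almost every image, the mixed channel has a spectrum with no zeros. The solutions of the $H$-problem then correspond one-to-one to the signals with the prescribed support and the same DFT magnitudes as this channel. Hence the channel is retrievable exactly when the images with an ambiguity in $\mathcal V(H)$ have measure zero. Together with part 1, this proves necessity in part 3.

For sufficiency, assume (6) and suppose that the images with an ambiguity have positive measure. Choose a minimal subgroup $H$ such that the images with an ambiguity in $\mathcal V(H)$ have positive measure. Then $H\ne\{0\}$, and (6) gives $\mu(H)\ge1$.

If $\mu(H)\ge2$, Proposition 4 applied to the $H$-problem contradicts minimality. Thus $\mu(H)=1$, and the mixed $H$-channel is not retrievable. ∎

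The hypothesis on $\mu$ in part 2 cannot simply be removed. A single column supported on an interval of length $2\le L\le M/2$ satisfies (6), as the next proof shows. Its conjugate reversal is nevertheless a second solution. Retrievability is the known-support problem of crystallographic phase retrieval [18], and we do not classify it here.

### B. Special Cases: Intervals and Low-Return Rows

**Corollary 1 (Pixel count):** Suppose that $\Omega$ meets at least two columns. Suppose also that every $S_n$ is a cyclic interval, or that $M$ is prime. If $|\Omega|\ge M/2$, then almost every admissible image is identifiable. Otherwise almost none is.

*Proof:* For prime $M$, the only nonzero subgroup is $\mathbb Z_M$, and Theorem 1 applies directly.

For intervals, let $H\ne\{0\}$ have index $a$. If every $|S_n|\ge a$, then every $S_n+H$ equals $\mathbb Z_M$, and $d(H)=|\Omega|$. If some $|S_n|<a$, then

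$$d(H)\ge|S_n|\,(|H|-1)\ge|H|/2 .$$

Thus (6) is equivalent to $2|\Omega|\ge M$.

A nonempty proper cyclic interval has exactly one element whose successor lies outside it. It therefore cannot be a union of cosets of $H$. Hence $\mu(H)\ge2$, and Theorem 1 applies. ∎

By comparison, the linear MCA equations need $|\Omega|\ge M-1$.

We next return to the setting of [1, Proposition 3]. An image of rank $\rho$ supported on $L$ rows has a nonzero block of the form $CC'$, with $C\in\mathbb C^{L\times\rho}$ and $C'\in\mathbb C^{\rho\times N}$. "Almost every image of rank $\rho$" refers to Lebesgue measure on these factors. When $\rho=\min(L,N)$, this agrees with the earlier meaning.

**Corollary 2 (Arbitrary low-return rows):** Let $S\subseteq\mathbb Z_M$ have $L$ elements, let the other $R=M-L$ rows be zero, and let $2\le\rho\le\min(L,N)$. If (3) holds, then almost every image of rank $\rho$ is identifiable. Otherwise almost none is. For cyclically consecutive low-return rows, or prime $M$, condition (3) is equivalent to (4).

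*Proof:* Identifiability depends only on the column space, which for almost every $C'$ is that of $C$. We may therefore take $N=\rho$. Then $d(H)=\rho(|S+H|-|S|)$, so (6) is (3).

If (3) holds, then $S+H\ne S$ for every nonzero $H$. Each column has a mixed $H$-channel, so $\mu(H)\ge\rho\ge2$. Parts 1 and 2 of Theorem 1 give the result. The last assertion follows from the proof of Corollary 1. ∎

Proper subgroups do matter. Take $M=12$, $\rho=2$, and $S=\{0,2,4,6,8\}$. Then $R=7$, and even (2) holds. For the subgroup of even rows, however, (3) would require $4\ge6$. Almost no such image is identifiable.

### C. Nonzero Returns and Noise

**Corollary 3 (Stability):** Under the hypotheses of part 2 of Theorem 1, almost every admissible $g$ has a constant $C_g$ with the following property. Let $\tilde g=b\circledast(g+\xi)$, where $\xi$ is any array, and let $\hat f$ minimize $\|(f\circledast\tilde g)_\Omega\|_2$ over all-pass filters. Then

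$$\min_{|\alpha|=1}\|\hat f-\alpha f^\star\|_2\le C_g\|\xi\|_F .$$

*Proof:* Take $g$ identifiable and satisfying (13). On the torus of unimodular $t$ with $t_0=1$, the map $t\mapsto tw\bmod V$ vanishes only at $\mathbf 1$, where its derivative is injective. By compactness and invariance under a constant phase, there is $c>0$ such that every all-pass filter $h$ satisfies

$$\|(h\circledast g)_\Omega\|_2\ge c\min_{|\alpha|=1}\|h-\alpha\delta\|_2 .$$

Here $\delta$ is the unit impulse.

Take $h=\hat f\circledast b$. Comparison with $f^\star$ gives $\|(h\circledast(g+\xi))_\Omega\|_2\le\|\xi\|_F$. All-pass convolution is unitary, so $\|(h\circledast g)_\Omega\|_2\le2\|\xi\|_F$ and $\|h-\alpha\delta\|_2=\|\hat f-\alpha f^\star\|_2$. The claim follows with $C_g=2/c$. ∎

## V. DIRECT RESTORATION BELOW THE MCA BOUND

Theorem 1 concerns a nonconvex problem and does not supply an efficient algorithm. We now show that part of the gain can be obtained by linear algebra. The procedure combines the linearization of the analytical constant modulus algorithm [19] with the use of greatest common divisors to factor correlation polynomials [8].

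Suppose that $R$ consecutive rows are zero, and that for integers $q$ and $\ell\ge1$,

$$N\ge2,\qquad M=qN,\qquad R=q-\ell,\qquad N^2(2\ell-1)\le M. \tag{20}$$

The MCA matrix then has nullity at least $N\ell\ge2$, so MCA does not determine the filter.

After a cyclic shift, the zero rows are $0,-1,\dots,-(R-1)$. Put $\Pi_a=\mathcal V(\{0,\dots,a-1\})$. In this section, $\perp$ refers to the bilinear form $\langle x,y\rangle=\sum_kx_ky_k$. If $X$ is the column space of $\tilde G$, the spectra of the MCA solutions form the space $(X\Pi_R)^\perp$.

The procedure has three steps.

1. Compute a basis $e_0,\dots,e_{N-1}$ of $X^\dagger=(X\Pi_{q-1})^\perp$.
2. Solve the linear system
$$\sum_{n,n'}e_n\bar e_{n'}\,Y_{nn'}(z)=\mathbf 1 \tag{21}$$
for Laurent polynomials $Y_{nn'}(\zeta)$ with exponents between $-(\ell-1)$ and $\ell-1$.
3. Choose $n'$ with $Y_{n'n'}\ne0$. Divide the $N$ polynomials $\zeta^{\ell-1}Y_{nn'}(\zeta)$ by their greatest common divisor, obtaining $p_n$. Return the spectrum $\sum_ne_np_n(z)$.

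**Proposition 5 (Exact direct restoration):** Under (20), for almost every admissible image and every phase error, the procedure returns a nonzero multiple of the spectrum of $f^\star$. It uses $O(M^3)$ operations in exact arithmetic.

*Proof:* Call an $N$-dimensional space $X$ *regular* if $X\Pi_q=\mathbb C^M$. In that case $\dim X^\dagger=N$.

Pair a basis of $z^aX$ with a basis of $z^{a'}X^\dagger$, for $0\le a,a'<q$. The resulting block is zero when $a+a'<q-1$. It is invertible when $a+a'=q-1$, because an element of $X^\dagger$ orthogonal to $z^{q-1}X$ is orthogonal to $\mathbb C^M$. The full pairing matrix is therefore invertible, and $X^\dagger$ is regular. Inclusion and a dimension count now give

$$X^{\dagger\dagger}=X,\qquad (X\Pi_R)^\perp=X^\dagger\Pi_\ell. \tag{22}$$

For regular $X$, the true correction thus has a unique expansion $\sum_ne_n\alpha_n(z)$ with $\deg\alpha_n<\ell$. It is unimodular, so

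$$Y_{nn'}(\zeta)=\alpha_n(\zeta)\,\bar\alpha_{n'}(1/\zeta)$$

solves (21), where the bar conjugates coefficients. The procedure therefore succeeds under the following three conditions.

- (a) $X$ is regular.
- (b) The vectors $z^me_n\bar e_{n'}$, with $|m|<\ell$, are linearly independent.
- (c) The $\alpha_n$ have no common root, and their largest degree is $\ell-1$.

These conditions do not depend on the choice of basis or on the phase error, so we take $\phi_e=0$. Near any regular image, Cramer's rule expresses the $e_n$ and $\alpha_n$ as rational functions of the image. Each condition is then a maximal-rank condition, with (c) expressed by a generalized Sylvester matrix. It suffices to find one admissible image satisfying all three.

First, there are $M\times N$ matrices with regular column space. An example is given by the indicators of $N$ disjoint sets of $q$ frequencies.

Second, there are matrices whose columns $e_n$ satisfy (b). Choose $N^2$ vectors $\varepsilon\in\mathbb C^N$ whose outer products $\varepsilon\varepsilon^H$ span $\mathbb C^{N\times N}$. Use each as a row at $2\ell-1$ frequencies, which (20) permits. If $Y$ solves the homogeneous version of (21), each Laurent polynomial $\varepsilon^TY(\zeta)\bar\varepsilon$ has $2\ell-1$ distinct nonzero roots. Each is therefore zero, so $Y=0$.

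A generic matrix consequently has both properties. Fix one, with columns $e_n$ and column space $E$. Choose generic polynomials $\alpha_n$ of degree $\ell-1$. They satisfy (c) because $N\ge2$. The vector $s=\sum_ne_n\alpha_n(z)$ has no zero entry, because the matrix has no zero row.

Let the columns of $w$ be a basis of the regular space $X=sE^\dagger$. By (22), $s\in E\Pi_\ell=(E^\dagger\Pi_R)^\perp$, so $w$ is admissible. The space $X^\dagger=s^{-1}E$ has basis $e_n/s$, which still satisfies (b). Finally, $\mathbf 1=\sum_n(e_n/s)\alpha_n(z)$, so (c) holds. This is the required example.

The operation count follows from Gaussian elimination on matrices of size at most $M\times M$ and from the Euclidean algorithm. ∎

For two columns and even $M\ge4$, the procedure needs $M/2-\lfloor(M+4)/8\rfloor$ zero rows, or about $3M/8$. MCA needs $M/2$, and the uniqueness threshold is $\lceil M/4\rceil$.

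## VI. CONCLUSION

The rank condition of MCA limits its linear equations, but the autofocus problem itself is determined by fewer constraints. Once the correction is required to be all-pass, generic uniqueness is governed by the subgroup inequalities $2d(H)\ge|H|$. They are necessary for every low-return region. They are sufficient whenever each nonzero subgroup has at least two mixed channels, and this settles every pattern of low-return rows at every rank $\rho\ge2$.

Two questions are not resolved here. For patterns in which some subgroup has only one mixed channel, the criterion depends on a scalar phase retrieval problem. Also, the direct procedure of Section V applies only to restricted dimensions and does not in general reach the uniqueness threshold.

## REFERENCES

[1] R. L. Morrison, Jr., M. N. Do, and D. C. Munson, Jr., "MCA: A multichannel approach to SAR autofocus," *IEEE Trans. Image Process.*, vol. 18, 2009.

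[2] Y. Li, K. Lee, and Y. Bresler, "A unified framework for identifiability analysis in bilinear inverse problems with applications to subspace and sparsity models," arXiv:1501.06120.

[3] Y. Li, K. Lee, and Y. Bresler, "Optimal sample complexity for blind gain and phase calibration," arXiv:1512.07293.

[4] K.-H. Liu, A. Wiesel, and D. C. Munson, Jr., "Synthetic aperture radar autofocus based on a bilinear model," *IEEE Trans. Image Process.*, vol. 21, 2012.

[5] K.-H. Liu, A. Wiesel, and D. C. Munson, Jr., "Synthetic aperture radar autofocus via semidefinite relaxation," *IEEE Trans. Image Process.*, vol. 22, 2013.

[6] O. Raz, N. Dudovich, and B. Nadler, "Vectorial phase retrieval of 1-D signals," *IEEE Trans. Signal Process.*, vol. 61, pp. 1632–1643, 2013.

[7] K. Jaganathan and B. Hassibi, "Reconstruction of signals from their autocorrelation and cross-correlation vectors, with applications to phase retrieval and blind channel estimation," *IEEE Trans. Signal Process.*, vol. 67, pp. 2937–2946, 2019.

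[8] K. Usevich, J. Flamant, M. Clausel, and D. Brie, "On factorization of rank-one auto-correlation matrix polynomials," arXiv:2308.15106.

[9] R. Balan, P. Casazza, and D. Edidin, "On signal reconstruction without phase," *Appl. Comput. Harmon. Anal.*, vol. 20, 2006.

[10] M. Huang, Y. Rong, Y. Wang, and Z. Xu, "Almost everywhere generalized phase retrieval," *Appl. Comput. Harmon. Anal.*, vol. 50, 2021.

[11] Z. Xu, "The minimum number of measurements for almost-everywhere complex phase retrieval," arXiv:2608.15003.

[12] D. Mirandola and G. Zémor, "Critical pairs for the product Singleton bound," arXiv:1501.06419.

[13] J. Draisma, S. Eggleston, R. Pendavingh, J. Rau, and C. H. Yuen, "The amoeba dimension of a linear space," arXiv:2303.13143.

[14] B. Hendrickson, "Conditions for unique graph realizations," *SIAM J. Comput.*, vol. 21, 1992.

[15] J. Milnor, *Topology from the Differentiable Viewpoint*. Univ. Press of Virginia, 1965.

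[16] D. Eisenbud, "Linear sections of determinantal varieties," *Amer. J. Math.*, vol. 110, 1988.

[17] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[18] T. Bendory and D. Edidin, "Toward a mathematical theory of the crystallographic phase retrieval problem," arXiv:2002.10081.

[19] A.-J. van der Veen and A. Paulraj, "An analytical constant modulus algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.
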